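# Reconstruction of a trajectory from its power variations in mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a linear combination of a Wiener process and an independent fractional Brownian motion with Hurst parameter $H\ge1/2$. Fix an odd $p\ge3$ and, for every $n$, record one number: the sum of the $p$th powers of the increments of $M$ with step $1/n$ over $[0,1/2]$. We prove that these numbers determine the whole trajectory on $[0,1/2]$. The sums over $[0,1]$ determine exactly those increments of $M$ that are centered at $1/2$. Both statements survive the addition of noise as large as the fluctuations of the sums. In the presence of such noise the condition $H\ge 1/2$ is necessary, and we construct explicit estimators with the optimal rate.

**MSC 2020:** 60G22, 60G15, 60F20, 62M09.

## 1. Introduction

Let $B^H$ be a fractional Brownian motion (fBm), that is, a centered Gaussian process with $B^H_0=0$ and $\mathsf E(B^H_t-B^H_s)^2=|t-s|^{2H}$, where $H\in(0,1)$. Adding an independent Wiener process $W$ gives the mixed model
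$$M_t=aB^H_t+bW_t,\qquad t\in[0,1],\quad a,b>0.$$
Put $\Delta_i^nM=M_{(i+1)/n}-M_{i/n}$, fix $\tau\in(0,1]$, and consider the power variations
$$V_n^{(p)}=\sum_{i=0}^{\lfloor n\tau\rfloor-1}(\Delta_i^nM)^p,\qquad p=2,3,\dots$$

Dozzi, Mishura and Shevchenko [5] estimated $H$, $a$ and $b$ from the quadratic and quartic variations along dyadic partitions. For $H>1/2$ their method is to subtract the variations along two partitions, so that the leading terms cancel. For $H>3/4$ they found that the normalized differences are asymptotically a Gaussian white noise. Optimal rates for the parameters have since been obtained in [4], and the boundary case $H=3/4$ is studied in [2].

We ask what these statistics determine besides the parameters: *can the trajectory be read from its power variations?*

There are good reasons to expect a negative answer. The first $N$ variations are $N$ numbers, but they involve of order $N^2$ values of the process. For a Wiener process, the centered and normalized variations become independent of the trajectory in the limit, apart from a multiple of $W_\tau$ when $p$ is odd [7]. Along dyadic partitions, the terminal value is indeed all that their tail remembers (Proposition 3.1).

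The answer changes when all $n$ are used. For example, for a standard Wiener process and $\tau=1$ we will see that
$$\frac1{\log N}\sum_{n=1}^N n\big(V_n^{(2)}-V_{n+1}^{(2)}\big)V_n^{(3)}\longrightarrow12\int_0^1t(1-t)\,dW_t\quad\text{in }L^2 .$$
Our main result, Theorem 3.1, says that for $H\ge1/2$ and $\tau\le1/2$ the variations of any single odd order determine $M$ on $[0,\tau]$. For $\tau=1$ they determine all linear functionals of $M$ that are invariant under time reversal.

The reconstruction does not rely on knowing the variations exactly. To show this we allow the observations to be
$$\widetilde V_n^{(p)}=V_n^{(p)}+\sigma n^{1/2-p\alpha}\eta_n^{(p)},\qquad\alpha=\min(H,1/2),$$
where $\sigma\ge0$ and the $\eta_n^{(p)}$ are independent standard Gaussian variables, independent of $(W,B^H)$. The factor $n^{1/2-p\alpha}$ is the order of the standard deviation of $V_n^{(p)}$. Exact observation is the case $\sigma=0$.

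The closest earlier work is by Burdzy, Nualart and Swanson [1] and Nualart and Swanson [10]. They found the joint limit law of the cubic variations of $B^{1/6}$ along two sequences of partitions. They showed that greatest common divisors enter the covariance, and that the local correlation between the steps $1/n$ and $1/(n+l)$ at time $t$ is a periodic function of $lt$. We use both phenomena. Their limits, however, are independent of the trajectory. The information we extract lies in corrections of order $n^{-1/2}$, which vanish in such limit theorems but accumulate because $\sum1/n=\infty$. Our last step is a Möbius inversion, as in the classical computation of Fourier coefficients from trapezoidal sums [9]. We know of no earlier reconstruction of a trajectory from its power variations at a fixed time.

Section 2 studies power variations along several partitions at once. Section 3 contains the reconstruction theorem, the explicit estimators and the lower bounds.

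## 2. Joint behaviour of power variations along different partitions

In this section $H>1/2$, $a\ge0$ and $b>0$. The case $H=1/2$ is covered by $a=0$, since $M$ is then a multiple of a Wiener process. Constants $C$ may depend on all fixed parameters, but not on $n,m,N$. All $\sigma$-fields are completed.

The covariance of integrals with respect to $M$ is
$$\langle f,g\rangle_M=b^2\int_0^1fg\,dt+a^2H(2H-1)\int_0^1\!\!\int_0^1f(s)g(t)|s-t|^{2H-2}ds\,dt .$$
The corresponding norm is equivalent to that of $L^2[0,1]$. Hence the multiple integral $I_q$ with respect to $M$ is a bounded operator from $L^2([0,1]^q)$ to $L^2(\Omega)$. Norms and scalar products of kernels without a subscript are those of $L^2$.

Let $J_i^n=[i/n,(i+1)/n)$ and $e_i^n=\sqrt n\,\mathbf 1_{J_i^n}$. Write
$$R^{nm}_{ij}=\langle e_i^n,e_j^m\rangle_M=b^2O_{ij}^{nm}+P_{ij}^{nm},\qquad O_{ij}^{nm}=\sqrt{nm}\,|J_i^n\cap J_j^m| .$$
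If $n/m$ is bounded away from $0$ and $\infty$, then
$$0\le O^{nm}_{ij}\le1,\qquad0\le P^{nm}_{ij}\le Cn^{1-2H},\qquad\sum_jR^{nm}_{ij}\le\sqrt m\,\langle e_i^n,1\rangle_M\le C.\tag{1}$$
The bound on $P$ follows from the Cauchy–Schwarz inequality.

Put $\tau_n=\lfloor n\tau\rfloor/n$, $\bar e_n=\sqrt n\,\mathbf 1_{[\tau_n,\tau)}$ and
$$f_n^1=-n^{-1/2}\bar e_n,\qquad f_n^q=n^{-1/2}\sum_{i<\lfloor n\tau\rfloor}(e_i^n)^{\otimes q},\quad q\ge2 .$$
Then $\|f_n^q\|\le1$, and $\|f_n^q\|_{L^1}\le1/n$ for odd $q$. The variance of $I_1(e_i^n)$ is $\gamma_n=b^2+a^2n^{1-2H}$. For odd $p$, the Hermite expansion of $x^p$ gives
$$n^{(p-1)/2}\widetilde V_n^{(p)}=c_{1,n}M_\tau+X_n,\qquad X_n=\sum_{q=1,3,\dots,p}c_{q,n}I_q(f_n^q)+\sigma\eta_n^{(p)},\tag{2}$$
where $c_{q,n}=\binom pq(p-q-1)!!\,\gamma_n^{(p-q)/2}$. Note that $c_{q,n}\to c_q>0$ and $c_{q,n+1}-c_{q,n}=O(1/n)$.

### 2.1. Differences of power variations

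Call a sequence $(u_n)$ in a Hilbert space *almost orthogonal* if
$$\Big\|\sum_{n=N_1}^{N_2}n^{-1/2}u_n\otimes A_n\Big\|^2\le C\Big(1+\log\frac{N_2}{N_1}\Big)\max_n\|A_n\|^2\tag{3}$$
for all $1\le N_1\le N_2$ and all vectors $A_n$ in any Hilbert space. Orthonormal sequences have this property. It is preserved by sums, shifts of the index, multiplication by bounded scalars, and application of a fixed bounded operator.

**Proposition 2.1.** *For all $q,d\ge1$, the sequences $f_n^1$, $n^{-1/2}f_n^q$ and $f_n^q-f_{n+d}^q$ are almost orthogonal.*

*Proof.* The left side of (3) is at most $\max\|A_n\|^2\sum_{n,m}(nm)^{-1/2}|\langle u_n,u_m\rangle|$. We will use the estimate
$$\sum_{N_1\le n\le m\le N_2}\frac1{\sqrt{nm}}\Big(\frac1m+\frac{\gcd(n,m)^2}{n^{1/2}m^{3/2}}\Big)\le C\Big(1+\log\frac{N_2}{N_1}\Big).\tag{4}$$
For the first term, sum over $n$. For the second, write $n=gn'$ and $m=gm'$ with $g=\gcd(n,m)$. The summand becomes $1/(gn'm'^2)$. For fixed $n'$ the sum of $1/g$ is at most $1+\log(N_2/N_1)$, and $\sum_{n'\le m'}1/(n'm'^2)<\infty$.

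Let $n\le m$. We have $\langle\bar e_n,\bar e_m\rangle\le\sqrt{n/m}$. For $q\ge2$, Bessel's inequality gives
$$\langle f_n^q,f_m^q\rangle\le(nm)^{-1/2}\sum_{i,j}(O^{nm}_{ij})^2\le\sqrt{n/m}.$$
By (4), the sequences $n^{-1/2}\bar e_n^{\otimes q}$ for $q\ge1$ and $n^{-1/2}f_n^q$ for $q\ge2$ are almost orthogonal.

It remains to treat the differences for $q\ge2$. The kernel $f_n^q$ is obtained from the kernel for $\tau=1$ by restricting it to $[0,\tau)^q$ and subtracting $n^{-1/2}\bar e_n^{\otimes q}$. So we may assume $\tau=1$.

Exactly $n$ of the intervals $J_j^m$ contain a point $i/n$, $0\le i<n$. Its relative position in the interval takes each of the values $k/n'$, $0\le k<n'$, exactly $g$ times. Hence, with $\delta=(q-1)/2$,
$$\langle f_n^q,f_m^q\rangle=\frac{(n/m)^\delta}m\Big(m-n+g\sum_{k=0}^{n'-1}\big[(k/n')^q+(1-k/n')^q\big]\Big).$$
By the trapezoidal rule, the inner sum is $2n'/(q+1)+O(1/n')$. Therefore
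$$\langle f_n^q,f_m^q\rangle=K\Big(\log\frac nm\Big)+O\Big(\frac{g^2}{n^{1/2}m^{3/2}}\Big),\qquad K(u)=e^{-\delta|u|}-\frac\delta{\delta+1}e^{-(\delta+1)|u|}.$$
Since $K'(0\pm)=0$, the function $K$ has a bounded second derivative on $\mathbb R$. Taking differences of step $d$ in both $n$ and $m$ thus turns the first term into $O(1/(nm))$. This term and the four remainders are all covered by (4), with $N_2+d$ in place of $N_2$. ∎

### 2.2. Three partitions

Fix an odd $p\ge3$. We use the product formula for symmetric kernels [8, Chapters 3 and 7]:
$$I_{q_1}(f_1)I_{q_2}(f_2)I_{q_3}(f_3)=\sum_r\frac{q_1!\,q_2!\,q_3!}{r_{12}!\,r_{23}!\,r_{13}!\,s_1!\,s_2!\,s_3!}\,I_s(f_r).\tag{5}$$
The sum runs over *diagrams*. These are multigraphs on the vertices $1,2,3$, with $r_{\nu\nu'}$ edges between $\nu$ and $\nu'$, such that $s_\nu=q_\nu-\sum_{\nu'\ne\nu}r_{\nu\nu'}\ge0$. The kernel $f_r$ is obtained from $f_1\otimes f_2\otimes f_3$ by contracting one pair of variables in $\langle\cdot,\cdot\rangle_M$ for each edge. It has $s=s_1+s_2+s_3$ free variables.

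Call $(q,r)$ *principal* if all $q_\nu\in\{3,5,\dots,p\}$, the graph is connected, and $s=1$. Every vertex then meets at least two edges. Define
$$G(u_1,u_2,u_3)=\sum_{(q,r)\text{ principal}}\frac{\prod_\nu c_{q_\nu}q_\nu!}{r_{12}!\,r_{23}!\,r_{13}!}(b^2u_1)^{r_{12}}(b^2u_2)^{r_{23}}(b^2u_3)^{r_{13}} .$$
This polynomial is symmetric, has non-negative coefficients, and contains the monomial $u_1u_2u_3^2$. It vanishes when two of its arguments vanish. For $\theta\in\mathbb R^3$ put
$$\Psi(\theta)=\sum G\big(|U_1\cap U_2|,|U_2\cap U_3|,|U_1\cap U_3|\big).$$
Here $U_\nu$ runs over the unit intervals with endpoints in $\mathbb Z-\theta_\nu$, and triples are counted up to a common integer shift. Equivalently, any one of the three intervals may be held fixed.

The function $\Psi$ is continuous, symmetric, even, $1$-periodic in each variable, and invariant under a common shift of the variables. Let $\widehat\Psi(j_2,j_3)$ denote the Fourier coefficients of $\Psi(0,\cdot,\cdot)$; they are real and even. For $\lambda=(0,\lambda_2,\lambda_3)$ with coprime integers $0<\lambda_2<\lambda_3$, and for integers $\rho\ge2$, set
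$$\phi_\lambda(t)=2\sum_{j\ge1}\widehat\Psi(j\lambda_3,-j\lambda_2)\cos2\pi jt,\qquad\beta_\rho(t)=\sum_{j\ge1}j^{-\rho}\cos2\pi jt .$$

**Proposition 2.2.** *The series for $\phi_\lambda$ converges absolutely. For some $\rho\ge2$, the function $\beta_\rho$ is a uniform limit of multiples of functions $\phi_\lambda$.*

*Proof.* Let $x,y\ge0$, $z=x+y\le1$ and $Q(x,y)=\Psi(0,x,z)$. By evenness we may compute $Q$ with $U_1=[0,1]$, $U_2=x+i+[0,1]$ and $U_3=z+j+[0,1]$. Only six pairs $(i,j)$ can give two non-zero overlaps, and
$$\begin{aligned}Q(x,y)={}&G(1-x,1-y,1-z)+G(x,1-y,z)+G(1-x,y,z)\\&+G(x,y,0)+G(x,0,1-z)+G(0,y,1-z).\end{aligned}$$
Thus $Q$ is a polynomial. We compute its quadratic part at the origin.

Every monomial of $G$ has total degree at least $4$, and degree at least $2$ in any two of the variables jointly. Hence $G(x,y,0)$ does not contribute, and
$$G(u_1,u_2,1-u_3)=A(u_1^2+u_2^2)+Bu_1u_2+\text{terms of degree}\ge3,\qquad B\ge0 .$$
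The quadratic part of $G(1-u_1,1-u_2,1-u_3)$ is $A'\sum u_\nu^2+B'\sum_{\nu<\nu'}u_\nu u_{\nu'}$, where $B'=\partial_1\partial_2G(1,1,1)>0$. So the quadratic part of $Q$ is
$$(A'+2A)(x^2+y^2+z^2)+B'xy+(B'+B)z^2.\tag{6}$$
In $x^2+y^2+z^2$ the coefficients of $xy$ and $x^2$ agree. In (6) they differ by $2B'+B>0$.

Suppose that $\widehat\Psi(j_2,j_3)=0$ whenever $j_2j_3(j_2+j_3)\ne0$. By the symmetries of $\Psi$ we would then have
$$Q(x,y)=\chi(x)+\chi(y)+\chi(z)-2\widehat\Psi(0,0),\qquad\chi(x)=\int_0^1\Psi(0,x,u)\,du .$$
The function $\chi$ is a polynomial on $[0,1]$. So the quadratic part of $Q$ would be a multiple of $x^2+y^2+z^2$, contradicting (6).

Now $\Psi(0,\cdot,\cdot)$ is a polynomial on each of the two triangles into which the diagonal divides the unit square. Integrate by parts in one variable and then in the other. For $j_2j_3(j_2+j_3)\ne0$, this expresses $\widehat\Psi$ as a polynomial in $1/j_2$, $1/j_3$ and $1/(j_2+j_3)$ whose monomials have degree at least $2$. Absolute convergence follows.

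Grouping monomials by degree, write this expression as a finite sum $\sum_{k\ge2}S_k(j_2,j_3)$, where $S_k$ is rational and homogeneous of degree $-k$. We have shown that not all $S_k$ vanish identically. Let $\rho$ be the least index with $S_\rho\not\equiv0$, and choose an integer $h\ge2$ with $S_\rho(h,-1)\ne0$. For $\lambda=(0,m,hm+1)$ and $m\to\infty$,
$$m^\rho\phi_\lambda=2\sum_{k\ge\rho}m^{\rho-k}S_k(h+1/m,-1)\,\beta_k\longrightarrow2S_\rho(h,-1)\,\beta_\rho$$
uniformly. ∎

Let $\mathcal E$ be the set of $\varphi\in L^2[0,\tau]$ for which $\int_0^\tau\varphi\,dM$ is measurable with respect to the tail $\sigma$-field of the sequence $(X_n)$ in (2). It is a closed, hence weakly closed, subspace.

**Proposition 2.3.** *For every $\lambda$ as above and every integer $\kappa\ge1$, the function $t\mapsto\phi_\lambda(\kappa t)$ belongs to $\mathcal E$.*

*Proof.* Fix $l\in\mathbb Z^3$, positive integers $d_1,d_2,d_3$, and $0<\varepsilon<1/(4\lambda_3)$. Put
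$$L=\lfloor\varepsilon N\rfloor,\qquad n_\nu=n+\lambda_\nu k+l_\nu,\qquad Z_m^\nu=X_m-X_{m+d_\nu}.$$
With the notation $[x,y,z]=xyz-\mathsf E[xy]z-\mathsf E[xz]y-\mathsf E[yz]x$, define
$$\Theta_N=\frac N{L^2}\sum_{n=N}^{N+L-1}\ \sum_{k=L}^{2L-1}\big[Z^1_{n_1},Z^2_{n_2},Z^3_{n_3}\big].$$
For large $N$ all indices lie in $[N/2,2N]$. So every weak limit point of $\Theta_N$ in $L^2(\Omega)$ is tail measurable.

Expand $\Theta_N$ by (2) and (5), regarding the noise variables as first-order integrals over an additional orthogonal space. All $q_\nu$ are odd, so $s$ is odd. For large $N$, different factors involve different indices, so a noise vertex is always isolated. The subtracted terms in $[x,y,z]$ remove exactly the diagrams in which two vertices are completely contracted with each other.

*Step 1: a bound for connected graphs.* Consider a connected graph on $v\in\{2,3\}$ vertices, with kernels $f_{m_\nu}^{q_\nu}$, $m_\nu\in[N/2,2N]$, and with $s\ge1$ free variables. The absolute value of its kernel is at most
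$$CN^{-v/2}\sum_{\mathbf i}\pi_{\mathbf i}\bigotimes_\nu(e_{i_\nu}^{m_\nu})^{\otimes s_\nu},\qquad\pi_{\mathbf i}=\prod_{\nu<\nu'}\big(R_{i_\nu i_{\nu'}}^{m_\nu m_{\nu'}}\big)^{r_{\nu\nu'}} .$$
If $q_\nu=1$, the index $i_\nu$ takes only one value, because $\bar e_m$ is dominated by a single $e_i^m$.

By (1) and connectedness, the sum of $\pi_{\mathbf i}$ with any one index fixed is at most $C$. Hence $\sum\pi_{\mathbf i}\le CN$, and $\sum\pi_{\mathbf i}\le C$ if some $q_\nu=1$. Since the $e_i^m$ are orthonormal for each $m$, the kernel satisfies
$$\|f_r\|\le CN^{(1-v)/2},\qquad\|f_r\|_{L^1}\le CN^{-(v+s)/2}\sum_{\mathbf i}\pi_{\mathbf i}.\tag{7}$$

*Step 2: disconnected diagrams.* Such a diagram has an isolated vertex $\nu$. Group the terms by the value $m=n_\nu$. Up to a constant, the total kernel is
$$NL^{-2}\sum_mu_m\otimes A_m,$$
where $u_m$ is the kernel of one of the components of $Z_m^\nu$. By Proposition 2.1, $(u_m)$ is almost orthogonal.

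We claim that $\|A_m\|\le C\sqrt N$. If the other two vertices are joined, $A_m$ is a sum of $O(N)$ kernels, each of norm $O(N^{-1/2})$ by (7). If they are not joined, apply (3) to one of them; this is possible because any two of $n_1,n_2,n_3$ determine $(n,k)$. The claim follows, and (3) now shows that the total kernel is bounded as $N\to\infty$.

Its scalar product with a tensor $g\otimes g'$ is at most $CN^{-1/2}\sum_m|\langle u_m,g\rangle|$. For bounded $g$ this tends to zero, since $\|u_m\|_{L^1}\le C/N$. For a noise vertex, take for $g$ a finite combination of the noise basis vectors; the sum then vanishes for large $N$. Thus disconnected diagrams tend weakly to zero.

*Step 3: connected diagrams that are not principal.* Expand the three differences. By (7), the total kernel of a connected diagram is bounded in $L^2$. Its $L^1$ norm is $O(1/N)$ if $s\ge3$ or if some $q_\nu=1$. So these diagrams also tend weakly to zero.

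*Step 4: principal diagrams.* Substitute $R=b^2O+P$ on every edge. Each of the three vertices meets at least two edges, so the graph stays connected when one edge is deleted. By (1), a term containing a factor $P$ therefore has $\sum\pi_{\mathbf i}\le CN^{2-2H}=o(N)$. It tends weakly to zero as in Step 3.

Consider the term containing only factors $O$. Let $\nu$ be the vertex carrying the free variable, and let $t\in J_i^{m_\nu}$ with $i<\lfloor m_\nu\tau\rfloor$. Apart from its coefficient, $N$ times the kernel at $t$ equals
$$N\Big(\frac{m_\nu}{m_1m_2m_3}\Big)^{1/2}\sum_{\mathbf i:\,i_\nu=i}\big(O^{m_1m_2}_{i_1i_2}\big)^{r_{12}}\big(O^{m_2m_3}_{i_2i_3}\big)^{r_{23}}\big(O^{m_1m_3}_{i_1i_3}\big)^{r_{13}}.$$
This is uniformly bounded, and only intervals within distance $O(1/N)$ of $t$ contribute. The kernel vanishes for $t>\tau$.

Fix $t\in(0,\tau)$ and rescale time by $x\mapsto N(x-t)$. For large $N$, each of the three indices satisfies $m=N(1+O(\varepsilon))$. So the relevant points of the partition with step $1/m$ are mapped to within $O(\varepsilon)$ of the corresponding points of $\mathbb Z-mt$. Overlap lengths are Lipschitz functions of the endpoints. Consequently, the sum over all principal diagrams, with their coefficients, is
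$$\Psi(m_1t,m_2t,m_3t)+O(\varepsilon)+o(1),$$
where the constant in $O(\varepsilon)$ does not depend on $\varepsilon$.

By shift invariance, $\Psi(n_1t,n_2t,n_3t)=\Psi(kt\lambda+tl)$. For irrational $t$, Weyl's equidistribution theorem shows that its average over $k$ tends to
$$\int_0^1\Psi(u\lambda+tl)\,du=\widehat\Psi(0,0)+\phi_\lambda(\kappa(l)t),\qquad\kappa(l)=\lambda_3(l_2-l_1)-\lambda_2(l_3-l_1).$$
Indeed, the integration retains exactly the frequencies with $j_2\lambda_2+j_3\lambda_3=0$.

*Step 5: conclusion.* The constant $\widehat\Psi(0,0)$ cancels in the differences. We have shown that $\Theta_N-I_1(F_N)\to0$ weakly, where the functions $F_N$ are uniformly bounded and supported in $[0,\tau]$. Moreover, $\limsup_N|F_N-F|\le C\varepsilon$ almost everywhere on $[0,\tau]$, with $C$ independent of $\varepsilon$ and
$$F(t)=\sum_{\omega\in\{0,1\}^3}(-1)^{\omega_1+\omega_2+\omega_3}\phi_\lambda\big(\kappa(l_1+\omega_1d_1,\,l_2+\omega_2d_2,\,l_3+\omega_3d_3)\,t\big).$$
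Any weak limit point of $F_N$ belongs to $\mathcal E$ and lies within $C\varepsilon$ of $F$. Letting $\varepsilon\to0$ gives $F\in\mathcal E$.

All three coefficients of the linear form $\kappa(l)$ are non-zero, and $\phi_\lambda(\kappa\,\cdot)\to0$ weakly as $|\kappa|\to\infty$. Letting $d_3$, then $d_2$, then $d_1$ tend to infinity, we get $\phi_\lambda(\kappa(l)\,\cdot)\in\mathcal E$. Since $\lambda_2$ and $\lambda_3$ are coprime, $\kappa(l)$ takes every integer value. ∎

## 3. Reconstruction of the trajectory in the mixed model

We need two elementary identities. Let $\mu$ be the Möbius function. Since $\sum_{j\mid k}\mu(j)=\mathbf 1_{k=1}$, for $\rho\ge2$ we have, uniformly in $s$,
$$\cos2\pi ls=\sum_{j\ge1}\mu(j)j^{-\rho}\beta_\rho(jls).\tag{8}$$
For $t\in[0,1/2]$ we have the Fourier expansion in $L^2[0,1]$
$$\mathbf 1_{[0,t]}(s)+\mathbf 1_{[1-t,1]}(s)=2t+\sum_{l\ge1}\frac{2\sin2\pi lt}{\pi l}\cos2\pi ls.\tag{9}$$

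### 3.1. Reconstruction based on one odd power variation

Let $\mathcal T_p=\bigcap_N\sigma(\widetilde V_n^{(p)},\,n\ge N)$. Let $\mathcal V$ be the $\sigma$-field generated by all $\widetilde V_n^{(q)}$ with $n\ge1$ and $q\ge2$.

**Theorem 3.1.** *Let $H\in[1/2,1)$ and $\sigma\ge0$, and let $p\ge3$ be odd.*

- *If $\tau\le1/2$, then $M_t$ is $\mathcal T_p$-measurable for every $t\in[0,\tau]$. In particular, $\mathcal T_p=\sigma(M_t,\,t\le\tau)$ when $\sigma=0$.*
- *If $\tau=1$, then for every $t\in[0,1]$*
$$\mathsf E[M_t\mid\mathcal T_p]=\mathsf E[M_t\mid\mathcal V]=\tfrac12(M_t+M_1-M_{1-t}).$$
*In particular, for $s<t$ the increment $M_t-M_s$ is measurable with respect to $\mathcal T_p$, or to $\mathcal V$, if and only if $s+t=1$.*

*Proof.* The kernels $f_n^q$ with odd $q$ are bounded in $L^2$ and tend to zero in $L^1$. So $X_n\to0$ weakly. By (2), $n^{(p-1)/2}\widetilde V_n^{(p)}\to c_1M_\tau$ weakly, and hence $M_\tau$ is $\mathcal T_p$-measurable. Using (2) again, we see that the tail $\sigma$-field of $(X_n)$ is contained in $\mathcal T_p$.

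By Propositions 2.2 and 2.3, $\mathcal E$ contains $\beta_\rho(\kappa\,\cdot)$ for all $\kappa\ge1$. By (8), it contains $\cos(2\pi l\,\cdot)$ for all $l\ge1$. Then (9) shows that
$$\int_0^\tau\big(\mathbf 1_{[0,t]}+\mathbf 1_{[1-t,1]}\big)\,dM,\qquad t\le1/2,$$
is $\mathcal T_p$-measurable. For $t\le\tau\le1/2$ this integral is $M_t$, which proves the first statement.

Let $\tau=1$ and $M_t^*=M_1-M_{1-t}$. We have shown that $M_t+M_t^*$ is $\mathcal T_p$-measurable for $t\le1/2$. The same follows for $t>1/2$ from $M_t+M^*_t=2M_1-(M_{1-t}+M^*_{1-t})$.

The process $M^*$ has the same law and the same power variations as $M$. So $\mathsf E[M_t-M_t^*\mid\mathcal V]=0$, which gives the formula. Finally, $M_t-M_s$ equals its conditional expectation if and only if $[s,t]=[1-t,1-s]$. ∎

**Remark 3.1.** Variations of even order do not distinguish $M$ from $-M$. The conditional expectation of $M_t$ given all of them is therefore zero.

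### 3.2. Explicit estimators based on quadratic and cubic variations

The proof of Theorem 3.1 uses weak limits, and the statistics $\Theta_N$ depend on the parameters. With two orders available there is a direct formula. Let $w(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part, and put
$$T_N(0)=\frac1{3\log N}\sum_{n=1}^N\widetilde V_n^{(3)},\qquad T_N(l)=\frac1{12\log N}\sum_{n=1}^Nn\big(\widetilde V_n^{(2)}-\widetilde V_{n+l}^{(2)}\big)\widetilde V_n^{(3)},\quad l\ge1.$$

**Theorem 3.2.** *Let $H\in[1/2,1)$, $\sigma\ge0$ and $\tau\in(0,1]$. As $N\to\infty$,*
$$T_N(0)\to b^2M_\tau,\qquad T_N(l)\to b^4\int_0^\tau w(lt)\,dM_t,\quad l\ge1,$$
*with mean square error $O(1/\log N)$. Along $N=2^k$ the convergence is almost sure.*

*Proof.* Call a term negligible if its $L^2(\Omega)$ norm is $O(\sqrt{\log N})$. For $p=3$, formula (2) reads
$$n\widetilde V_n^{(3)}=3\gamma_nM_\tau+X_n,\qquad X_n=3\gamma_nI_1(f_n^1)+I_3(f_n^3)+\sigma\eta_n^{(3)}.$$
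By Proposition 2.1, $n^{-1/2}X_n$ is almost orthogonal. Hence $\sum_{n\le N}x_nX_n$ is negligible for any numbers $x_n=O(1/n)$. Since $\sum_{n\le N}\gamma_n/n=b^2\log N+O(1)$, the error bound for $T_N(0)$ follows.

Next,
$$\widetilde V_n^{(2)}=\gamma_n\tau_n+n^{-1/2}\big(I_2(f_n^2)+\sigma\eta_n^{(2)}\big).$$
Put $D_n=\widetilde V_n^{(2)}-\widetilde V_{n+l}^{(2)}$. The sequence $\gamma_n$ is monotone and bounded, and $\widetilde V_n^{(2)}$ is bounded in $L^4$. Summation by parts therefore shows that $M_\tau\sum_{n\le N}\gamma_nD_n$ is bounded in $L^2$. Also $\mathsf ED_n=O(1/n)$. It remains to study $\sum_{n\le N}(D_n-\mathsf ED_n)X_n$.

Apply the product formula. The kernels of $\sqrt n(D_n-\mathsf ED_n)$, including the noise component, are almost orthogonal by Proposition 2.1. By (3), the terms without contractions are negligible. The noise takes part in no contraction. For $m\in\{n,n+l\}$, the product $m^{-1/2}I_2(f_m^2)X_n$ contains three contracted terms. We write $R_{ij}=R_{ij}^{mn}$, and similarly for $O$ and $P$.

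The contraction with $f_n^1$ has a kernel that is a bounded multiple of $m^{-1}n^{-1/2}\sum_i\langle e_i^m,\bar e_n\rangle_M\,e_i^m$. By (1) its norm is $O(n^{-3/2})$, which is summable.

The single contraction with $f_n^3$ has the kernel
$$6m^{-1}n^{-1/2}\sum_{i,j}R_{ij}\,e_i^m\otimes e_j^n\otimes e_j^n .$$
By (1), the part containing $P_{ij}$ has norm $O(n^{-1/2-H})$, which is summable. The part containing $O_{ij}$ is bounded by a constant and is supported on triples of points of diameter at most $2/n$. The scalar product of two such parts with indices $n\le n'$ is thus $O(n'^{-2})$. So their sum is negligible.

The double contraction with $f_n^3$ has the kernel
$$\frac6m\sum_j\Big(\sum_iR_{ij}^2\Big)\mathbf 1_{J_j^n},\qquad\text{where}\quad\sum_iR_{ij}^2=b^4\sum_iO_{ij}^2+O(n^{1-2H}).$$
For $m=n$ we have $\sum_iO_{ij}^2=1$. Let $m=n+l$ and $t\in J_j^n$ with $t<\tau-3/n$. The endpoints of the dilated interval $mJ_j^n$ are within $l/n$ of $j+lt$ and $j+lt+1$. Hence
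$$\sum_iO_{ij}^2=\{lt\}^2+(1-\{lt\})^2+O(1/n)=1-2w(lt)+O(1/n).$$
The difference of the kernels for $m=n$ and $m=n+l$ is therefore $12b^4n^{-1}w(lt)\mathbf 1_{[0,\tau]}(t)$, up to an error of norm $O(n^{-2H}+n^{-3/2})$. Summing over $n\le N$ gives the error bound for $T_N(l)$.

For almost sure convergence we argue as in [5, Proposition 2.1]. The errors belong to a fixed finite sum of Wiener chaoses, on which the $L^2$ and $L^4$ norms are equivalent [8]. For $N=2^k$ their fourth moments are thus $O(k^{-2})$, which is summable. ∎

**Remark 3.2.** We have $\widetilde V_{2^k}^{(2)}\to b^2\tau$ almost surely, and $w=1/6-\beta_2/\pi^2$. By (8) and $\sum_j\mu(j)j^{-2}=6/\pi^2$,
$$\int_0^\tau\cos(2\pi lt)\,dM_t=M_\tau-\pi^2\sum_{j\ge1}\frac{\mu(j)}{j^2}\int_0^\tau w(jlt)\,dM_t .$$
Together with (9), Theorem 3.2 thus gives a reconstruction formula that requires no knowledge of $H$, $a$, $b$ or $\sigma$.

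### 3.3. Lower bounds and the case $H\in(0,1/2)$

**Theorem 3.3.** *Let $H\in(0,1)$, $\sigma>0$ and $\bar p\ge2$. Let $\xi=\int_0^\tau\varphi\,dM$, where $\varphi$ has bounded variation and is not almost everywhere constant on $[0,\tau]$. There is $c>0$ such that, for every $\Lambda\subset\mathbb N$ and every function $F$ of the observations $\widetilde V_n^{(p)}$, $n\in\Lambda$, $2\le p\le\bar p$,*
$$\mathsf E(\xi-F)^2\ge c\Big(1+\sum_{n\in\Lambda}n^{2\alpha-2}\Big)^{-1}.$$

*Proof.* We use the argument behind the van Trees inequality [6]. By martingale convergence we may assume that $\Lambda$ is finite.

Let $\psi$ be the function $\varphi-\tau^{-1}\int_0^\tau\varphi$, normalized in $L^2[0,\tau]$. Put $\zeta=\int_0^\tau\psi\,dW$ and $h(t)=\int_0^t\psi$. On $[0,\tau]$ we can write $M=M^\circ+b\zeta h$, with $M^\circ$ independent of $\zeta$. Let $Y_{n,p}$ be the derivative of $n^{p\alpha-1/2}V_n^{(p)}$ with respect to $\zeta$:
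$$Y_{n,p}=pb\,n^{\alpha-1/2}\sum_{i<\lfloor n\tau\rfloor}x_i^{p-1}\Delta_i^nh,\qquad x_i=n^\alpha\Delta_i^nM .$$

The Gaussian sequence $(x_i)$ is stationary and satisfies $\sum_j|\mathsf Ex_ix_j|\le C$. For $H\ge1/2$ this is (1). For $H<1/2$ it follows from the summability of the covariances of fBm increments.

By the Hermite expansion, $|\operatorname{cov}(x_i^{p-1},x_j^{p-1})|\le C|\mathsf Ex_ix_j|$. Since $|\Delta_i^nh|\le C/n$, the variance of $Y_{n,p}$ is $O(n^{2\alpha-2})$. Its mean is $O(n^{\alpha-1/2}|h(\tau_n)|)=O(n^{\alpha-3/2})$, because $h(\tau)=0$. Thus $\mathsf EY_{n,p}^2\le Cn^{2\alpha-2}$.

Put $S=\zeta-\sigma^{-1}\sum_{n,p}\eta_n^{(p)}Y_{n,p}$. Gaussian integration by parts in $\zeta$ and in the noise variables gives $\mathsf E[SF]=0$ for smooth compactly supported $F$. By density, the same holds for all square integrable $F$. Moreover,
$$\mathsf E[S\xi]=b\int_0^\tau\varphi\psi>0,\qquad\mathsf ES^2=1+\sigma^{-2}\sum_{n,p}\mathsf EY_{n,p}^2 .$$
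The Cauchy–Schwarz inequality, applied to $\mathsf E[S(\xi-F)]$, completes the proof. ∎

For $H<1/2$ the series $\sum_n n^{2\alpha-2}$ converges. Combining this with Theorem 3.1 and Remark 3.1, we obtain a complete answer for noisy observations.

**Corollary 3.1.** *Let $\sigma>0$, $\tau\le1/2$ and $p\ge2$. The sequence $(\widetilde V_n^{(p)})_{n\ge1}$ determines $M$ on $[0,\tau]$ if and only if $p$ is odd and $H\ge1/2$.*

**Remark 3.3.** Let $H\ge1/2$ and $\sigma>0$. Taking $\Lambda=\{1,\dots,N+l\}$ shows that the order $1/\log N$ of the mean square error of $T_N(l)$, $l\ge1$, cannot be improved. Theorem 3.3 also shows that reconstruction from a set $\Lambda$ of partitions and finitely many orders requires $\sum_{n\in\Lambda}1/n=\infty$.

### 3.4. Dyadic partitions

For the partitions used in [5], Theorem 3.1 fails even if all orders are observed without noise.

**Proposition 3.1.** *Let $\tau=1$, and let $H=1/2$ or $H\in(3/4,1)$. Then*
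$$\bigcap_k\sigma\big(V_{2^j}^{(p)},\ j\ge k,\ p\ge2\big)=\sigma(M_1).$$

*Proof.* The variable $M_1$ is measurable with respect to the left side, by the first paragraph of the proof of Theorem 3.1. For $H>3/4$ the law of $M$ is equivalent to that of $bW$ [3]. So for the converse we may assume that $M=W$.

Let $F=\sum_qI_q(f_q)$, with symmetric kernels, be square integrable and measurable with respect to the left side. Permute the pieces of the trajectory over the dyadic intervals of length $2^{-k}$. This preserves the Wiener measure and all $V_{2^j}^{(p)}$ with $j\ge k$. Hence it preserves $F$ and each $f_q$.

It follows that $f_q$ has the same average over all products of $q$ distinct dyadic intervals of length $2^{-k}$. Letting $k\to\infty$, martingale convergence shows that $f_q$ is constant. Thus $F$ is a function of $W_1$. ∎

### 3.5. Summary

For $H\ge1/2$ and $\tau\le1/2$, the power variations of one odd order determine the trajectory, with or without noise. For $\tau=1$ they determine its symmetrization under time reversal, and no further linear functional is determined even by all orders together. The explicit estimators converge only logarithmically, and in the presence of noise no estimator has a better rate.

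For $H<1/2$ reconstruction is impossible at every positive noise level, but we have not settled the case of exact observations. It also remains open whether finitely many orders determine the trajectory up to time reversal when $\tau=1$, and whether a single even order determines it up to sign when $\tau\le1/2$.

## References

1. K. Burdzy, D. Nualart, J. Swanson. Joint convergence along different subsequences of the signed cubic variation of fractional Brownian motion. *Probab. Theory Related Fields* 159 (2014), 237–272.
2. C. Cai, Y. Shang, W. Xiao, C. Zhang. Boundary inference for mixed fractional models under high-frequency observation: critical LAN and score tests at $H=3/4$. arXiv:2603.22888 (2026).
3. P. Cheridito. Mixed fractional Brownian motion. *Bernoulli* 7 (2001), 913–934.
4. C. H. Chong, T. Delerue, F. Mies. Rate-optimal estimation of mixed semimartingales. *Ann. Statist.* 53 (2025).
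5. M. Dozzi, Yu. Mishura, G. Shevchenko. Asymptotic behavior of mixed power variations and statistical estimation in mixed models. *Stat. Inference Stoch. Process.* 18 (2015), 151–175; arXiv:1301.0993.
6. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995), 59–79.
7. J. Jacod, P. Protter. *Discretization of Processes.* Springer, 2012.
8. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
9. J. N. Lyness. The calculation of Fourier coefficients by the Möbius inversion of the Poisson summation formula. I. *Math. Comp.* 24 (1970), 101–135.
10. D. Nualart, J. Swanson. Joint convergence along different subsequences of the signed cubic variation of fractional Brownian motion II. *Electron. Commun. Probab.* 18 (2013); arXiv:1303.0892.
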